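\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\p}{\mathfrak{p}}

\title{Damage Laws for Resilient Distributed Recovery\\ of Large Quantized Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much of a large field is lost when $s$ of the agents that sense it are compromised. The field takes values in $\{0,\dots,q\}^m$ on a finite region of $\Z^d$ and vanishes outside it. Every agent measures it through the same integer stencil and wants the value at its own site. We introduce an index $c$, the least codimension of a rational affine subspace of frequencies on which the stencil loses rank. For $2\le c\le d$, we give a distributed algorithm under which an agent recovers its value exactly, even against Byzantine agents, if every cube of radius $r$ around it contains at most $\varepsilon(r+1)^{c-1}$ compromised agents. For large enough $q$, this condition is tight up to the constant, even for a fusion center that faces only measurement attacks. For such $q$, we also find the order of the optimal worst-case number of failed agents, for all stencils in the plane and for all stencils on scalar fields in three dimensions. In the plane it is $s$, $s^2$, or unbounded. In three dimensions it is $s$, $s^{3/2}$, $s^2$, $s^3$, or unbounded. The frequency response decides which law holds, and a distributed algorithm attains each finite law. Only for the quadratic law in three dimensions does the algorithm need to know $s$.
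\end{abstract}

\section{Introduction}

Networks that map terrain or monitor a city cover far more ground than any one device cares about. In a network of this size, some devices will be compromised. The operator then needs to know which of the remaining devices can trust their estimates, and how many cannot.

Chen, Kar, and Moura~\cite{CKM,SAFE} formulated resilient field recovery, in which each agent wants only its own part of the field. Their saturated \textit{consensus+innovations} algorithm brings every agent to the correct value if $\lambda_{\min}(\mathcal G_{\mathcal N})>\Delta_{\A}$. Here $\mathcal G_{\mathcal N}$ is the Grammian of the uncompromised measurement rows, $\mathcal H_{\A}$ collects the compromised rows, all rows have unit norm, and $\Delta_{\A}=\max_{\|v\|_\infty\le1}\|\mathcal H_{\A}^\intercal v\|_2$. Averaging over sign vectors shows that $\Delta_{\A}^2$ is at least the number of compromised rows. On the other hand, $\lambda_{\min}(\mathcal G_{\mathcal N})$ is at most the number of rows that involve any one component. With local sensing, the condition therefore admits a bounded number of attacks, however large the field. Every guarantee for \textit{all} agents has this limitation, since the few sensors that see a component suffice to falsify it. For a large field, the question is how the loss grows with the attack.

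This paper addresses that question for quantized fields measured through a translation-invariant integer stencil. We attach an index $c$ to the stencil and prove three results. The lower bounds require the number of quantization levels to exceed a constant that depends on the stencil.
\begin{enumerate}
\item Each agent has its own resilience condition. For $2\le c\le d$, it recovers its value if the number of attackers within distance $r$ stays below a small multiple of $(r+1)^{c-1}$. No estimator tolerates a large multiple (Theorem~\ref{thm:local}).
\item For $2\le c\le d$, an optimal estimator confines the errors caused by $s$ attackers to distance of order $s^{1/(c-1)}$ from them. In the plane, $c$ also determines the order of the number of failures (Theorem~\ref{thm:laws}).
\item For scalar fields in three dimensions, the number of failures obeys one of exactly five laws (Theorem~\ref{thm:five}). Two of them share the same index and are separated by a geometric test on the frequency response.
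\end{enumerate}
All upper bounds are attained by distributed algorithms against Byzantine agents. All lower bounds hold for a fusion center against measurement attacks. Where they match, neither decentralization nor the hijacking of communication costs more than a constant factor. Unlike~\cite{CKM,SAFE}, we do not treat real-valued fields or arbitrary measurement matrices.

Prior work on secure estimation characterizes, through sparse observability, when the entire state can be recovered~\cite{FTD,ST}. Reference~\cite{Jin} gives sufficient conditions under which an attack on a power network stays inside a region. In distributed computing, almost-everywhere agreement counts the honest agents that must be given up~\cite{DPPU}, and fault containment bounds their distance from the faults~\cite{NA,MT}. Those models have no measurement operator. Integrality is known to compensate for missing Fourier data when there is no adversary~\cite{LV}. We know of no earlier classification of sensing patterns by the growth of their worst-case loss.

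Three of our tools come from earlier work. Kari and Szabados~\cite{KS} used dilation by large primes, a Vandermonde argument, and boundedness to study the filters that annihilate a bounded integer array, and they described the resulting ideals in the plane. Lemma~\ref{lem:ideal} adapts their arguments. Consensus by signs of differences, and its analysis through level sets, appear in~\cite{BBJ}; see also~\cite{PLL}. The growth estimate in Lemma~\ref{lem:geometry} is a discrete form of the density estimate for perimeter minimizers~\cite{Maggi}. The new algorithmic idea is to recover the field through a cascade of consensus problems on sublattices of increasing dimension.

Section~\ref{sec:background} sets up the model and defines the index. Section~\ref{sec:algorithm} gives the algorithm and the theorems, and Section~\ref{sec:analysis} derives the theorems from four lemmas that are proved in the appendix. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} concludes.

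\textit{Notation}: Distances are in the $\ell_\infty$ norm. For an integer $r\ge0$, $Q_r(n)$ is the set of sites within distance $r$ of $n\in\Z^d$, and $Q_r=Q_r(0)$. For finite $S\subset\Z^d$, let
\[
M_j(S,n)=\max_{r\ge0}\frac{|S\cap Q_r(n)|}{(r+1)^j}.
\]
Note that $M_j(S,n)<1$ implies $n\notin S$. The ring $R=\Q[z_1^{\pm1},\dots,z_d^{\pm1}]$ acts on sequences, componentwise, by $(z^au)(n)=u(n+a)$. A \textit{filter} is an element of $R$ with integer coefficients, and a \textit{pattern} is a matrix of filters with $m$ columns. For $\xi\in\mathbb R^d$, let $z(\xi)=(e^{2\pi i\xi_1},\dots,e^{2\pi i\xi_d})$. We set $\sgn0=0$. Constants $C$ may change from line to line and depend only on the stencil and on $q$.

\section{Background}\label{sec:background}

Let $\Omega\subset\Z^d$ be finite. The field is a map $\theta^*:\Z^d\to\{0,\dots,q\}^m$ that vanishes outside $\Omega$. For example, the occupancy map of~\cite{CKM}, stored with eight bits per location, has $q=255$. There is an agent at every site $n$. It wants to recover $\theta^*(n)$, and it measures
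\begin{equation}
y_n=(H\theta^*)(n)=\sum_aH_a\,\theta^*(n+a),
\end{equation}
where $H=\sum_aH_az^a$ is a pattern with $H_a\in\Z^{P\times m}$. A sensor layout with a longer period fits this model if we treat one period as a site, which enlarges $m$ and $P$.

The adversary controls an unknown finite set $\A$ of agents. In a \textit{measurement attack}, it replaces $y_n$ by an arbitrary value for each $n\in\A$. In a \textit{Byzantine attack}, the agents in $\A$ may also send arbitrary messages, which can vary with the recipient and with time.

A \textit{fusion center} is any map from $\Omega$ and all the measurements to an estimate of the field. It \textit{fails} at the sites where that estimate is wrong. A \textit{distributed algorithm} runs in synchronous rounds. Each agent stores boundedly many real states and communicates within a bounded distance, with bounds that depend only on $H$ and $q$. The algorithm fails at $n$ unless agent $n$ is uncompromised and its estimate equals $\theta^*(n)$ from some time on. The \textit{damage} is the number of failed sites. The \textit{reach} is the largest distance from a failed site to $\A$.

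We say that the damage (or the reach) is $\Theta(f(s))$ if both of the following hold for all large $s$.
\begin{itemize}
\item[(U)] Some distributed algorithm keeps it below $Cf(s)$ for every $\Omega$, every field, and every Byzantine attack with $|\A|\le s$.
\item[(L)] For every fusion center, it is at least $f(s)/C$ for some $\Omega$, some field, and some measurement attack with $|\A|\le s$.
\end{itemize}
The damage is \textit{unbounded} if, for some fixed $s$, no fusion center keeps it bounded independently of $\Omega$.

A \textit{blind flat} of a pattern $G$ is a nonempty affine subspace of $\mathbb R^d$, defined by equations with rational coefficients, at every point $\xi$ of which $G(z(\xi))$ has rank less than $m$. The \textit{index} $c$ is the least codimension of a blind flat of $H$, with $c=\infty$ if there is none. For $d=3$, a \textit{corner} consists of three blind lines of $H$ that pass through one point and have linearly independent directions.

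\section{Resilient Distributed Field Recovery}\label{sec:algorithm}

\subsection{Algorithm Description}\label{sec:description}

Quantization lets agents compute more from nearby measurements than linear combinations of them. Call a filter $g$ \textit{readable} from a pattern $G$ if there are a radius $r$ and a lookup table that, for every $\theta:\Z^d\to\{0,\dots,q\}^m$ and every $n$, returns $(g\theta)(n)$ from the values of $G\theta$ on $Q_r(n)$.

Let $c\ge2$. A \textit{cascade} has stages $k=c,\dots,d$. Stage $k$ is a finite, possibly empty, list of pairs $(g,\V)$, where $g$ is a filter and $\V$ is a set of $k$ linearly independent vectors in $\Z^d$. Put $G_c=H$, and obtain $G_{k+1}$ from $G_k$ by appending the rows $gI_m$ for each pair of stage $k$. If $c=\infty$, there are no stages and $G_{d+1}=H$. We require the following.
\begin{itemize}
\item[(C1)] For each pair $(g,\V)$ of stage $k$ and each $v\in\pm\V$, the filter $(z^v-1)g$ is readable from $G_k$.
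\item[(C2)] The filter $1$ is readable from $G_{d+1}$.
\end{itemize}
Thus, at stage $k$, the agents know the differences of $g\theta^*$ in $k$ directions and must integrate them. Lemma~\ref{lem:cascade} shows that a cascade exists. It depends only on $H$ and $q$. Let $\rho$ bound the radii of its tables and filters, the lengths of its vectors, and the radius of $H$.

Each pair $(g,\V)$ has $m$ scalar \textit{targets} $w$, the components of $g\theta^*$. They are integer valued and vanish outside $W=\Omega+Q_\rho$. Agent $n$ keeps one state $x_n(t)$ per target, with $x_n(0)=0$. Outside $W$, the states stay at zero and the true measurements are zero, so only the agents in $W$ need to exist. Each of them repeats three steps.

\noindent\textbf{Step 1 -- Communication}: Agent $n$ sends its measurement and its states to the agents in $Q_\rho(n)$. Missing or malformed messages are read as zeros.

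\noindent\textbf{Step 2 -- Table Lookup}: As its copy of $(G_k\theta^*)(l)$, agent $n$ takes $y_l$ together with the states of agent $l$ from stages before $k$, rounded to the nearest integers. For each target $w$ of stage $k$ and each $v\in\pm\V$, it applies the table of (C1) to these copies. The result is an estimate $\delta_{n,v}(t)$ of $w(n+v)-w(n)$. In the same way, the table of (C2) gives its current estimate of $\theta^*(n)$. A table returns zero on inputs that no field produces.

\noindent\textbf{Step 3 -- State Update}: With $\alpha_t=(t+1)^{-1/2}$, each state follows
\begin{equation}\label{eq:update}
x_n(t+1)=x_n(t)+\alpha_t\sum_{v\in\pm\V}\sgn\big(x_{n+v}(t)-x_n(t)-\delta_{n,v}(t)\big)+\alpha_t\kappa\sgn\big(\bar x_n(t)-x_n(t)\big).
\end{equation}
The last term is an innovation toward a reference value $\bar x_n(t)$. The \textit{basic algorithm} has $\kappa=0$ and uses no information about the attack. We use $\kappa>0$ only for the quadratic law of Theorem~\ref{thm:five}.

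\subsection{Main Results: Performance and Fundamental Limits}

Below, $q_0$ and $K$ depend only on $H$. All upper bounds hold for every $q$. The assumption $q\ge q_0$ is used only for the lower bounds.

\begin{theorem}\label{thm:local}
Let $2\le c\le d$.
\begin{itemize}
\item[(a)] There is $\varepsilon=\varepsilon(H,q)>0$ such that, under the basic algorithm and any Byzantine attack, every agent $n$ with
\begin{equation}\label{eq:condition}
|\A\cap Q_r(n)|\le\varepsilon(r+1)^{c-1}\qquad\text{for all }r\ge0
\end{equation}
holds the exact value $\theta^*(n)$ from a time polynomial in $|\Omega|$ onward.
\item[(b)] Let $q\ge q_0$. For every $r_0$, there are $\Omega$, $n$, and $\A$ with $\dist(n,\A)\ge r_0$ such that \eqref{eq:condition} holds with $K$ in place of $\varepsilon$, and every fusion center fails at $n$ for some field and some measurement attack on $\A$.
\end{itemize}
\end{theorem}

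Condition~\eqref{eq:condition} places no fixed limit on the total number of attackers. It protects agent $n$ even when other parts of the field cannot be recovered.

\begin{theorem}\label{thm:laws}
Let $q\ge q_0$.
\begin{itemize}
\item[(a)] If $c\le1$, the damage is unbounded.
\item[(b)] If $2\le c\le d$, the reach is $\Theta(s^{1/(c-1)})$. The damage satisfies \textup{(L)} with $f(s)=s^{c/(c-1)}$ and \textup{(U)} with $f(s)=s^{d/(c-1)}$.
\item[(c)] If $c=\infty$, the damage is $\Theta(s)$, and the basic algorithm has bounded reach.
\end{itemize}
In particular, for $d=2$ and any $m$, the damage is $\Theta(s)$, $\Theta(s^2)$, or unbounded. The basic algorithm attains all of these upper bounds.
\end{theorem}

Both damage exponents in (b) occur for every $c$ and $d$ (Section~\ref{sec:examples}), so the index alone does not determine the damage when $2\le c<d$. For scalar fields in three dimensions, nothing lies between the two exponents.

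\begin{theorem}\label{thm:five}
Let $d=3$, $m=1$, and $q\ge q_0$. The damage is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Blind flats of $H$ & Damage\\
\hline
none & $\Theta(s)$\\
points but no lines & $\Theta(s^{3/2})$\\
lines but no planes, and no corner & $\Theta(s^2)$\\
lines but no planes, and a corner & $\Theta(s^3)$\\
a plane & unbounded\\
\hline
\end{tabular}
\end{center}
In the third case, the algorithm uses $s$ to set the gain $\kappa$. In the other finite cases, the basic algorithm attains the law.
\end{theorem}

\section{Performance Analysis}\label{sec:analysis}

The analysis has four parts. We construct a cascade, confine the errors of each stage to a set of least perimeter, bound that set, and build large fields that few sensors see.

\begin{lemma}\label{lem:cascade}
If $c\ge2$, a cascade exists. If $d=3$, $m=1$, $c=2$, and there is no corner, it can be chosen so that every filter $g$ of stage $3$ has a nonzero vector $v_0\in\Z^3$ for which $(z^{\pm v_0}-1)g$ are readable from $H$ alone.
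\end{lemma}

Let $\V$ consist of $k$ linearly independent vectors. Join each site $n$ to $n\pm v$ for $v\in\V$. The connected components of this graph, called \textit{sheets}, are copies of the grid $\Z^k$. Write $\partial F$ for the set of edges leaving $F$. Assume either that $\kappa=0$ and $k\ge2$, or that $1/\kappa$ is a positive integer. Given finite sets $B$ and $B'$, define
\begin{equation}\label{eq:energy}
\E(F)=|\partial F|+\kappa\big(|F\setminus B'|-|F\cap B'|\big).
\end{equation}
A \textit{hull} of $B$ is a set of largest size among the minimizers of $\E$ over finite $F\supseteq B$. Hulls exist, because the values of $\E$ are discrete and bounded below, and sets of bounded energy have bounded size. For $\kappa=0$, the last fact follows from the isoperimetric inequality~\eqref{eq:iso}. Since $\E$ is additive over sheets, a hull minimizes it on each sheet.

\begin{lemma}\label{lem:confine}
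Consider~\eqref{eq:update} for an integer target $w$ that vanishes outside $W$. Suppose that $\A\subseteq B$ and that, for $t\ge t_0$, we have $\delta_{n,v}(t)=w(n+v)-w(n)$ for all $n\in W\setminus B$ and $v\in\pm\V$. If $\kappa>0$, suppose also that $\bar x_n(t)=w(n)$ for $t\ge t_0$ and $n\in W\setminus(B\cup B')$. Let $F$ be a hull of $B$. Then $x_n(t)$ rounds to $w(n)$ for all $n\notin F$ and $t\ge T$. The time $T$ is polynomial in $t_0$, $|W|$, $\|w\|_\infty$, and, if $\kappa>0$, in $1/\kappa$.
\end{lemma}

\begin{lemma}\label{lem:geometry}
Let $\kappa=0$ and $k\ge2$, and let $F$ be a hull of $B$.
\begin{itemize}
\item[(a)] We have $|\partial F|\le2k|B|$ and $|F|\le|B|^{k/(k-1)}$, and $F$ meets only sheets that meet $B$.
\item[(b)] There are $\varepsilon_0,C_0>0$, depending only on $\V$, such that $M_{k-1}(B,n)\le\varepsilon_0$ implies $M_k(F,n)\le C_0M_{k-1}(B,n)$.
\end{itemize}
\end{lemma}

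Part (b) explains the order of the stages. Stage $k$ tolerates sparse input errors of dimension $k-1$ and produces sparse errors of dimension $k$, which is what stage $k+1$ tolerates.

\begin{lemma}\label{lem:invisible}
Let $c\le d$. For all large integers $L$, there are finitely supported sequences $u_L:\Z^d\to\{-q_0,\dots,q_0\}^m$ with the following properties, where $C$ depends only on $H$.
\begin{itemize}
\item[(a)] If $c=0$, then $Hu_L=0$ and $|\supp u_L|\ge L$.
\item[(b)] If $c\ge1$, then $u_L(0)\ne0$, $|\supp u_L|\ge L^c/C$, $|\supp Hu_L|\le CL^{c-1}$, and $\dist(0,\supp Hu_L)\ge L/C$.
\item[(c)] If $d=3$, $m=1$, and there is a corner, another choice gives $|\supp u_L|\ge L^3/C$ and $|\supp Hu_L|\le CL$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:local}--\ref{thm:five}]
Let $u$ be finitely supported, with integer entries in $[-q,q]$. Let $\theta^+$ and $\theta^-$ be its entrywise positive and negative parts, and take $\Omega\supseteq\supp u$ and $\A=\supp Hu$. An adversary that controls $\A$ can present the measurements $H\theta^-$ whether the field is $\theta^+$ or $\theta^-$. At each site of $\supp u$, a fusion center fails for at least one of the two fields. For one of them, the damage is at least $|\supp u|/2$.

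With the sequences of Lemma~\ref{lem:invisible}(b), $M_{c-1}(\A,0)$ is bounded independently of $L$. This proves Theorem~\ref{thm:local}(b). If $c\le1$, then $|\A|$ is bounded and $|\supp u_L|\to\infty$, so the damage is unbounded. If $2\le c\le d$, taking $L=\lfloor(s/C)^{1/(c-1)}\rfloor$ gives both lower bounds of Theorem~\ref{thm:laws}(b). A sum of $\lfloor s/C\rfloor$ unit impulses at distinct sites gives the linear bound for $c=\infty$. Finally, Lemma~\ref{lem:invisible}(c) gives the cubic bound. The other lower bounds of Theorem~\ref{thm:five} are cases of Theorem~\ref{thm:laws}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(a)]
Put $E_c=\A$ and $B_k=E_k+Q_\rho$. Let $E_{k+1}$ be the union of $B_k$ and one hull of $B_k$ for each pair of stage $k$.

We claim that, after a time polynomial in $|\Omega|$, every agent $l\notin E_k$ supplies the correct value of $(G_k\theta^*)(l)$. This is clear for $k=c$. If it holds for $k$, then agents outside $B_k$ feed correct inputs to the tables of stage $k$, and Lemma~\ref{lem:confine} gives the claim for $k+1$. By (C2), all failures lie in $B_{d+1}$.

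For $0\le j\le d$, we have $M_j(B_k,n)\le CM_j(E_k,n)$, because
\[
|B_k\cap Q_r(n)|\le(2\rho+1)^d\,|E_k\cap Q_{r+\rho}(n)|.
\]
By Lemma~\ref{lem:geometry}(b), it follows that $M_k(E_{k+1},n)\le CM_{k-1}(E_k,n)$ whenever the right side is small enough. Hence $M_{c-1}(\A,n)\le\varepsilon$ implies $M_d(B_{d+1},n)\le C\varepsilon<1$ for small $\varepsilon$. So $n\notin B_{d+1}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:laws}]
If $c=\infty$, then (C2) confines the failures to $\A+Q_\rho$. Let $2\le c\le d$. Every failed site $n$ has a radius $r_n$ with $|\A\cap Q_{r_n}(n)|>\varepsilon(r_n+1)^{c-1}$. Hence $\dist(n,\A)\le r_n\le(s/\varepsilon)^{1/(c-1)}$.

By the covering lemma (Appendix~\ref{app:tools}), there are disjoint cubes $Q_{r_n}(n)$, $n\in I$, whose triples cover the failed sites. Disjointness gives $\sum_{n\in I}(r_n+1)^{c-1}\le s/\varepsilon$. The damage is therefore at most $6^d\sum_{n\in I}(r_n+1)^d\le6^d(s/\varepsilon)^{d/(c-1)}$.
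\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:five}]
Theorem~\ref{thm:laws} covers every case except $c=2$ with no corner. In that case, take the cascade from the second part of Lemma~\ref{lem:cascade}, and enlarge $\rho$ to cover the vectors $v_0$ and their tables. Run stage $2$ unchanged, and define $B_2$, $E_3$, and $B_3$ as above. Then $|B_2|\le Cs$, and $|E_3|\le Cs^2$ by Lemma~\ref{lem:geometry}(a).

For a pair $(g,\V)$ of stage $3$, choose $v_1,v_2\in\V$ so that $v_0,v_1,v_2$ are linearly independent. Replace its state by two states, both with target $g\theta^*$.
\begin{itemize}
\item The \textit{plane state} follows~\eqref{eq:update} with directions $\{v_1,v_2\}$, differences read from $G_3$, and $\kappa=0$.
\item The \textit{line state} follows~\eqref{eq:update} with direction $\{v_0\}$, differences read from $H$, the rounded plane state as reference, and $\kappa=1/\lceil C_1s\rceil$. The constant $C_1$ is fixed below.
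\end{itemize}
The table of (C2) uses the line state.

Let $\mu$ be an integer linear form with $\mu(v_1)=\mu(v_2)=0$ and $\mu(v_0)\ne0$. Each hull of stage $2$ has perimeter at most $Cs$. A connected subset of $\Z^2$ that meets $a$ rows and $b$ columns lies in an $a\times b$ rectangle and has perimeter at least $2(a+b)$. Summing over connected components, we see that $\mu$ takes at most $Cs$ values on each such hull. Thickening by $Q_\rho$ multiplies this count by a constant, so $|\mu(B_3)|\le C_1s$ for some constant $C_1$.

Let $B'$ be a hull of $B_3$ for $\{v_1,v_2\}$. By Lemma~\ref{lem:confine}, the plane state eventually rounds correctly outside $B'$. By Lemma~\ref{lem:geometry}(a), $\mu(B')=\mu(B_3)$. Since $\mu$ is injective on each line $\ell=n+\Z v_0$, we get $\kappa|B'\cap\ell|\le1$.

Now apply Lemma~\ref{lem:confine} to the line state, with $B=B_2$ and this $B'$. This is allowed because its differences are read from $H$ alone. Let $F$ be the hull. A nonempty finite subset of a line has at least two boundary edges. So, on every line that meets $F$,
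\[
\kappa|F\cap\ell|\le2+\kappa|F\cap\ell|-2\kappa|B'\cap\ell|\le\E(F\cap\ell)\le\E(B_2\cap\ell)\le3|B_2\cap\ell|.
\]
Summing over lines gives $|F|\le3|B_2|/\kappa\le Cs^2$. Every failure lies within distance $\rho$ of $E_3$ or of one of these boundedly many hulls. The damage is thus at most $Cs^2$.
\end{proof}

The upper bounds use only that the uncompromised measurements are correct from some time on. Suppose that, as in~\cite{SAFE}, each agent in $W$ observes a stream with i.i.d.\ zero-mean noise. Its rounded running average is almost surely exact from some time on. The upper bounds then hold almost surely, apart from the bound on the time.

\section{Examples}\label{sec:examples}

All five laws of Theorem~\ref{thm:five} occur for familiar stencils. Let $S=\sum_{j=1}^3(z_j+z_j^{-1})$ and $p_j=1+z_j$. Frequencies are listed modulo $\Z^3$.
\begin{center}
\begin{tabular}{llll}
\hline
Measurement & $H$ & Largest blind flats & Damage\\
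\hline
center-weighted blur & $S+7$ & none & $\Theta(s)$\\
Laplacian & $S-6$ & the point $0$ & $\Theta(s^{3/2})$\\
seven-point sum & $S+1$ & lines, with no corner & $\Theta(s^2)$\\
three $2\times2$ sums & $(p_1p_2,\,p_2p_3,\,p_1p_3)^\intercal$ & axis-parallel lines through $(\frac12,\frac12,\frac12)$ & $\Theta(s^3)$\\
$2\times2\times2$ sum & $p_1p_2p_3$ & the planes $\xi_j=\frac12$ & unbounded\\
\hline
\end{tabular}
\end{center}
The number of measurements does not predict the law. The fourth design takes three measurements per site and is worse than the first three, which take one.

Only the third row needs an argument. Suppose that $1+2\sum_j\cos2\pi\xi_j$ vanishes along a line. Averaging along the line shows that some coordinate $\xi_j$ is constant. The other two must both vary, and their cosines must cancel. The blind lines are therefore $\xi_j\equiv\pm\frac13$, $\xi_k\equiv\frac12\pm\xi_l$, with independent signs. Call these lines type $j$. They have finitely many directions, so no plane is blind. Where two lines of one type meet, the cosines are $-\frac12,1,-1$, which excludes the other types. Where two types meet, the cosines are $-\frac12,-\frac12,\frac12$, which excludes the third type. So at most two blind lines pass through any point.

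Next, let $2\le c\le d$ and $m=1$. The pattern with rows $z_1-1,\dots,z_c-1$ has index $c$. It has a cascade whose only pair consists of $g=1$ and the first $c$ unit vectors. By Lemmas~\ref{lem:confine} and~\ref{lem:geometry}(a) and Theorem~\ref{thm:laws}, its damage is $\Theta(s^{c/(c-1)})$.

The pattern whose rows are all products of $d-c+1$ distinct factors $z_j-1$ also has index $c$. It maps the indicator of a cube of side $L$ to a sequence supported near the $(c-1)$-dimensional faces, on $O(L^{c-1})$ sites. Its damage is therefore $\Theta(s^{d/(c-1)})$. In particular, every rational number greater than $1$ is a damage exponent in some dimension.

\section{Conclusion}\label{sec:conclusion}

For quantized fields and translation-invariant integer stencils, we gave a resilience condition for each individual agent. With enough quantization levels, it is tight up to a constant, and we found the optimal damage laws in the plane and for scalar fields in three dimensions.

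The exact damage remains open when $2\le c<d$ and either $m>1$ or $d>3$. We have also not bounded the constants. A cascade can be found by exhaustive search, since readability at a given radius is a finite check, but its tables may be large. Finally, our algorithms rely on quantization, and the corresponding classification for real-valued fields is not addressed here.

\begin{thebibliography}{99}
\bibitem{CKM} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed recovery of large fields,'' arXiv:1910.08841, 2019.
\bibitem{SAFE} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed field estimation,'' \textit{SIAM J. Control Optim.}, vol. 58, 2020. arXiv:1904.08787.
\bibitem{FTD} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \textit{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{ST} Y. Shoukry and P. Tabuada, ``Event-triggered state observers for sparse sensor noise/attacks,'' \textit{IEEE Trans. Autom. Control}, vol. 61, 2016.
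\bibitem{Jin} M. Jin, J. Lavaei, S. Sojoudi, and R. Baldick, ``Boundary defense against cyber threat for power system state estimation,'' \textit{IEEE Trans. Inf. Forensics Security}, vol. 16, 2021.
\bibitem{DPPU} C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, ``Fault tolerance in networks of bounded degree,'' \textit{SIAM J. Comput.}, vol. 17, 1988.
\bibitem{NA} M. Nesterenko and A. Arora, ``Tolerance to unbounded Byzantine faults,'' in \textit{Proc. IEEE Symp. Reliable Distributed Systems}, 2002.
\bibitem{MT} A. Maurer and S. Tixeuil, ``Containing Byzantine failures with control zones,'' \textit{IEEE Trans. Parallel Distrib. Syst.}, vol. 26, 2015.
\bibitem{LV} H. W. Levinson and I. Viviano, ``Recovery of integer images from minimal DFT measurements: Uniqueness and inversion algorithms,'' arXiv:2510.11949, 2025.
\bibitem{KS} J. Kari and M. Szabados, ``An algebraic geometric approach to Nivat's conjecture,'' arXiv:1605.05929, 2016.
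\bibitem{BBJ} W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, ``Robust consensus in distributed networks using total variation,'' arXiv:1309.7264, 2013.
\bibitem{PLL} J. Peng, W. Li, and Q. Ling, ``Byzantine-robust decentralized stochastic optimization over static and time-varying networks,'' \textit{Signal Processing}, vol. 183, 2021.
\bibitem{Maggi} F. Maggi, \textit{Sets of Finite Perimeter and Geometric Variational Problems}, Cambridge University Press, 2012.
\bibitem{LW} L. H. Loomis and H. Whitney, ``An inequality related to the isoperimetric inequality,'' \textit{Bull. Amer. Math. Soc.}, vol. 55, 1949.
\bibitem{Eis} D. Eisenbud, \textit{Commutative Algebra with a View Toward Algebraic Geometry}, Springer, 1995.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas 1--4}

\subsection{Intermediate Results}\label{app:tools}

We use three standard tools.

\textit{Isoperimetry.} For finite $S\subset\Z^k$ with $k\ge2$, the Loomis--Whitney inequality~\cite{LW} bounds $|S|^{k-1}$ by the product of the sizes of the $k$ projections of $S$ along the axes. Each axis-parallel line that meets $S$ contains at least two boundary edges. By the inequality of arithmetic and geometric means,
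\begin{equation}\label{eq:iso}
|\partial S|\ge2k|S|^{(k-1)/k}.
\end{equation}

\textit{Covering lemma (Vitali).} Every finite family of cubes in $\Z^k$ has a disjoint subfamily whose triples (same centers, three times the radii) cover its union. The triple of a cube of radius $r$ has at most $6^k(r+1)^k$ sites.

\textit{Commutative algebra}~\cite{Eis}. A proper ideal $J\subset R$ has a finite, nonempty set of minimal primes. Every prime containing $J$ contains one of them. An element that lies in all of them has a power in $J$. Each of them has the form $\{f:fh\in J\}$ for some $h\in R$. The zero set $Z(\p)\subset(\mathbb C^*)^d$ of a prime $\p$ is nonempty, and a strictly larger prime has a zero set of strictly smaller dimension.

For a pattern $G$, define
\[
X(G)=\big\{u:\Z^d\to\{-q,\dots,q\}^m:\ Gu=0\big\},\qquad
J(G)=\{g\in R:\ gu=0\text{ for all }u\in X(G)\}.
\]
Then $J(G)$ is an ideal, and appending rows to $G$ can only enlarge it. For a prime $\p$, the set $\Lambda(\p)=\{v\in\Z^d:z^v-1\in\p\}$ is a subgroup of $\Z^d$. We call its rank the \textit{rank} of $\p$.

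\begin{lemma}\label{lem:read}
Every filter $g\in J(G)$ is readable from $G$.
\end{lemma}
\begin{proof}
Suppose not. By translation invariance, for each $r$ there are two $\{0,\dots,q\}^m$-valued sequences whose difference $u_r$ satisfies $Gu_r=0$ on $Q_r$ and $(gu_r)(0)\ne0$. The alphabet is finite, so a subsequence of $(u_r)$ is eventually constant at every site. Its limit $u$ lies in $X(G)$ and has $(gu)(0)\ne0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:ideal}
Let $J=J(G)$.
\begin{itemize}
\item[(a)] Let $\p$ be a minimal prime of $J$, of rank $k$. Then $Z(\p)$ has dimension $d-k$ and contains a point $z(\xi)$ with $\xi\in\Q^d$. For every such $\xi$, the flat $\xi+\Lambda(\p)^\perp$ is blind for $G$.
\item[(b)] Let $\mathfrak q\supseteq J$ be prime. Let $\Lambda$ be a subgroup of $\Z^d$ that lies in $\Lambda(\p)$ for every minimal prime $\p$ of $J$ with $\p\subseteq\mathfrak q$. Then there is a filter $g\notin\mathfrak q$ with $(z^v-1)g\in J$ for all $v\in\Lambda$.
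\end{itemize}
\end{lemma}
\begin{proof}
(a) We follow the arguments of~\cite[Lemmas 7 and 8]{KS}. Write $\p=\{f:fh\in J\}$ for a filter $h$. Then $\p$ is the common annihilator of the sequences $hu$, $u\in X(G)$. Their entries are integers, bounded in absolute value by some integer $b$.

Let $f=\sum_af_az^a\in\p$ be a filter, and let $\ell>b\sum_a|f_a|$ be a prime number. We have $f(z^\ell)\equiv f(z)^\ell\pmod\ell$. So the entries of $f(z^\ell)hu$ are divisible by $\ell$ and smaller than $\ell$ in absolute value. They vanish, and hence $f(z^\ell)\in\p$. Dilation preserves $\sum_a|f_a|$, so this step can be repeated. With $N=(b\sum_a|f_a|)!$, we obtain $f(z^{1+jN})\in\p$ for all $j\ge0$.

Let $\zeta$ be the image of $z$ in the fraction field of $R/\p$. Then $\sum_af_a\zeta^a(\zeta^{Na})^j=0$ for all $j\ge0$. By the Vandermonde determinant, the sum of $f_a\zeta^a$ vanishes over each class of exponents that share a value of $\zeta^{Na}$. Two exponents $a,a'$ in one class satisfy $N(a-a')\in\Lambda(\p)$. Thus $\p$ is generated by elements that are each supported in one translate of the linear span of $\Lambda(\p)$.

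Change the basis of $\Z^d$ so that this span is that of the first $k$ axes. After multiplication by monomials, the generators involve only $z_1,\dots,z_k$. Moreover, $\p$ contains $z_1^D-1,\dots,z_k^D-1$ for some $D\ge1$. Hence $Z(\p)=Y\times(\mathbb C^*)^{d-k}$, where $Y$ is a finite, nonempty set of points whose coordinates are roots of unity. This gives the dimension and the rational point. It also shows that $z(\xi')\in Z(\p)$ for all $\xi'\in\xi+\Lambda(\p)^\perp$.

Finally, multiplication by adjugate matrices shows that every $m\times m$ minor of $G$ lies in $J$. So $G$ has rank less than $m$ on $Z(\p)$, and the flat is blind.

(b) For each minimal prime $\p\not\subseteq\mathfrak q$, choose a filter in $\p\setminus\mathfrak q$. Let $f\notin\mathfrak q$ be their product. For $v\in\Lambda$, the element $(z^v-1)f$ lies in every minimal prime of $J$. So there is $j\ge1$ with $(z^v-1)^jf^j\in J$ for all $v$ in a basis of $\Lambda$. Put $g=f^j$.

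A bounded sequence annihilated by $(z^v-1)^2$ is affine, and hence constant, on each progression $n+\Z v$. It is therefore annihilated by $z^v-1$ (compare~\cite[Lemma 10]{KS}). Using this repeatedly gives $(z^v-1)gu=0$ for all $u\in X(G)$. The conclusion extends from the basis to $\Lambda$, since the periods of $gu$ form a group.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cascade}}
\begin{proof}
By Lemma~\ref{lem:ideal}(a), every minimal prime of $J(H)$ has rank at least $c$. If $c=\infty$, there are none. Then $1\in J(H)$, and Lemma~\ref{lem:read} gives (C2).

Let $c\le k\le d$, and suppose that all minimal primes of $J(G_k)$ have rank at least $k$. For each minimal prime $\p$ of rank exactly $k$, apply Lemma~\ref{lem:ideal}(b) with $\mathfrak q=\p$ and $\Lambda=\Lambda(\p)$. This gives a filter $g_\p$ with
\begin{equation}\label{eq:choice}
g_\p\notin\p,\qquad(z^v-1)g_\p\in J(G_k)\quad\text{for all }v\in\Lambda(\p).
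\end{equation}
Stage $k$ consists of these filters, each paired with a basis of $\Lambda(\p)$. Lemma~\ref{lem:read} gives (C1).

The ideal $J(G_{k+1})$ contains $J(G_k)$ and every $g_\p$. Each of its minimal primes therefore contains a minimal prime $\p$ of $J(G_k)$, and the containment is strict if $\p$ has rank $k$. In either case, its zero set has dimension at most $d-k-1$. By Lemma~\ref{lem:ideal}(a), its rank is at least $k+1$, so the induction continues. No prime has rank $d+1$. Hence $1\in J(G_{d+1})$, which gives (C2).

Now let $d=3$, $m=1$, and $c=2$, with no corner. Let $\mathfrak m$ be a minimal prime of $J(G_3)$, and choose $\xi\in\Q^3$ with $z(\xi)\in Z(\mathfrak m)$. Consider the minimal primes $\p$ of $J(H)$ that lie in $\mathfrak m$. Each has rank $2$ or $3$, and $z(\xi)\in Z(\p)$. Those of rank $2$ give blind lines $\xi+\Lambda(\p)^\perp$ of $H$.

Since there is no corner, some nonzero integer vector is orthogonal to the directions of all these lines. It lies in the span of every $\Lambda(\p)$ under consideration, so a nonzero multiple $v_0$ of it lies in all of them. Apply Lemma~\ref{lem:ideal}(b) to $J(H)$, $\mathfrak m$, and $\Z v_0$. This gives a filter $g'\notin\mathfrak m$ with $(z^{\pm v_0}-1)g'\in J(H)$. Replace $g_{\mathfrak m}$ by $g'g_{\mathfrak m}$. This preserves~\eqref{eq:choice}, so we still have a cascade, and Lemma~\ref{lem:read} gives the additional property.
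\end{proof}

\subsection{Proof of Lemma~\ref{lem:confine}}
\begin{proof}
Let $\gamma=1$ if $\kappa=0$, and $\gamma=\kappa$ otherwise. The values of $\E$ are multiples of $\gamma$, and $F$ is a largest minimizer. Hence
\begin{equation}\label{eq:gap}
\E(F\cup S)-\E(F)\ge\gamma\qquad\text{for every finite, nonempty $S$ disjoint from $F$.}
\end{equation}

Fix $t\ge t_0$, and put $e_n=x_n(t)-w(n)$ for $n\notin F$. Then $e_n=0$ if $n\notin W$. For $n\in W\setminus F$, write the update as $e_n\mapsto e_n+\alpha_tf_n$, where $|f_n|\le2k+1$. A neighbor $l\notin F$ contributes $\sgn(e_l-e_n)$ to $f_n$. A neighbor in $F$ contributes a number in $[-1,1]$, whatever it sends. The innovation contributes $-\kappa\sgn e_n$ if $n\notin B'$, and a number in $[-\kappa,\kappa]$ otherwise.

Let $d_F(n)$ be the number of neighbors of $n$ in $F$. Combining the two ends of each edge gives
\[
\sum_{n\in W\setminus F}e_nf_n\le-\sum_{\substack{\text{edges }\{n,l\}\\ n,l\notin F}}|e_n-e_l|+\sum_{n\notin F}|e_n|\big(d_F(n)-\kappa\mathbf 1_{n\notin B'}+\kappa\mathbf 1_{n\in B'}\big).
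\]
For $S$ disjoint from $F$, the difference $|\partial(F\cup S)|-|\partial F|$ equals the number of edges from $S$ to the complement of $F\cup S$, minus $\sum_{n\in S}d_F(n)$. Use $|e_n-e_l|\ge\big||e_n|-|e_l|\big|$, and decompose $|e|$ into its finite level sets $S_\lambda=\{n\notin F:|e_n|>\lambda\}$. By~\eqref{eq:gap},
\[
\sum_{n\in W\setminus F}e_nf_n\le-\int_0^\infty\big(\E(F\cup S_\lambda)-\E(F)\big)\,d\lambda\le-\gamma\|e\|_\infty.
\]

Let $N=|W|$ and $U_t=\sum_{n\notin F}e_n^2$. We have shown that
\[
U_{t+1}\le U_t-2\alpha_t\gamma\sqrt{U_t/N}+(2k+1)^2N\alpha_t^2.
\]
Let $t_1\ge t_0$ be the first time at which $(2k+1)^2N\alpha_t\le\gamma/(4\sqrt N)$, and let $t\ge t_1$. If $U_t\ge1/16$, then $U_{t+1}\le U_t-\alpha_t\gamma/(4\sqrt N)$. If $U_t<1/16$, then $U_{t+1}\le1/8$. Also, $U_{t_1}\le N(\|w\|_\infty+(2k+1)t_1)^2$. Since $\sum_{t<T}\alpha_t$ grows like $\sqrt T$, we have $U_t\le1/8$ from a polynomially bounded time on. Then $|e_n|<1/2$ for all $n\notin F$.
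\end{proof}

\subsection{Proof of Lemma~\ref{lem:geometry}}
\begin{proof}
(a) On each sheet $\Gamma$, minimality gives $|\partial(F\cap\Gamma)|\le|\partial(B\cap\Gamma)|\le2k|B\cap\Gamma|$. By~\eqref{eq:iso}, $|F\cap\Gamma|\le|B\cap\Gamma|^{k/(k-1)}$. All three claims follow.

(b) Let $D_r(l)=\{l+\sum_{v\in\V}a_vv:\ a_v\in\Z,\ |a_v|\le r\}$, a cube in the sheet of $l$. Put $\eta=2^{-k}$ and $\eta'=\eta^{k-1}/2=2^{k-1}\eta^k$. We first show that every $l\in F$ has a radius $r_l\ge0$ with
\begin{equation}\label{eq:witness}
|B\cap D_{r_l}(l)|>\eta'(r_l+1)^{k-1}.
\end{equation}

Let $S_r=F\cap D_r(l)$ and $b_r=|B\cap D_r(l)|$, and let $j_r$ be the number of edges between $S_r$ and $F\setminus S_r$. A site outside a cube has at most one neighbor in it, so $j_r\le|S_{r+1}|-|S_r|$. Compare $F$ with $(F\setminus S_r)\cup(B\cap D_r(l))$, which also contains $B$. Minimality gives
\[
|\partial(F\setminus S_r)|+|\partial S_r|-2j_r=|\partial F|\le|\partial(F\setminus S_r)|+2kb_r.
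\]
Together with~\eqref{eq:iso}, this yields
\[
|S_{r+1}|-|S_r|\ge k\big(|S_r|^{(k-1)/k}-b_r\big).
\]
Suppose that $b_r\le\eta'(r+1)^{k-1}$ for all $r$. We have $|S_0|=1\ge\eta^k$. If $|S_r|\ge\eta^k(r+1)^k$, then
\[
|S_{r+1}|\ge\eta^k(r+1)^k+k2^{k-1}\eta^k(r+1)^{k-1}\ge\eta^k(r+2)^k.
\]
By induction, $F$ is infinite. This contradiction proves~\eqref{eq:witness}.

Now put $\beta=1+\sum_{v\in\V}\|v\|_\infty$ and $\varepsilon_0=\eta'\beta^{1-k}$. Assume that $M=M_{k-1}(B,n)\le\varepsilon_0$, and fix $r\ge0$. Let $l\in F\cap Q_r(n)$. If $r_l>r$, then $D_{r_l}(l)\subseteq Q_{\beta r_l}(n)$, which contains at most $M\beta^{k-1}(r_l+1)^{k-1}$ sites of $B$. This contradicts~\eqref{eq:witness}. So $r_l\le r$, and $D_{r_l}(l)\subseteq Q_{\beta r}(n)$.

Apply the covering lemma to these cubes within each sheet. The selected cubes, indexed by $l\in I$, are pairwise disjoint. Hence
\[
|F\cap Q_r(n)|\le6^k\sum_{l\in I}(r_l+1)^k\le\frac{6^k(r+1)}{\eta'}\,|B\cap Q_{\beta r}(n)|\le\frac{6^k\beta^{k-1}}{\eta'}\,M(r+1)^k.\qedhere
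\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:invisible}}
\begin{proof}
A change of basis of $\Z^d$ alters distances by at most a constant factor. We may therefore assume that a blind flat of codimension $c$ is $\{\xi'\}\times\mathbb R^{d-c}$, with $\xi'\in\Q^c$. Split $n=(n',n'')$ and $z=(z',z'')$ accordingly. Put $\omega=z(\xi')$, and let $\mathbb K$ be the number field generated by its coordinates.

All $m\times m$ minors of $H(\omega,z'')$ vanish on the unit torus, and hence identically. So $H(\omega,z'')$ has a nonzero kernel vector whose entries are Laurent polynomials over $\mathbb K$. Applying this vector to the unit impulse gives a nonzero, finitely supported $\varphi:\Z^{d-c}\to\mathbb K^m$ with $H(\omega,z'')\varphi=0$. The sequence $\omega^{n'}\varphi(n'')$ is annihilated by $H$ and takes finitely many values.

Apply entrywise a $\Q$-linear map $\mathbb K\to\Q$ that does not annihilate this sequence, and clear denominators. Since $H$ has integer coefficients, we obtain a nonzero, bounded integer sequence $\sigma$ with $H\sigma=0$. It is periodic in each coordinate of $n'$ and vanishes for $\|n''\|_\infty>C$. After a translation, $\sigma(0)\ne0$.

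(a) If $c=0$, then $\sigma$ is finitely supported. Let $u_L$ be a sum of $L$ translates of $\sigma$ with disjoint supports.

(b) Let $u_L(n)=\sigma(n)$ if $\|n'\|_\infty\le L$, and $u_L(n)=0$ otherwise. Periodicity gives $|\supp u_L|\ge L^c/C$. The value $(Hu_L)(n)$ can be nonzero only if $\big|\|n'\|_\infty-L\big|\le C$ and $\|n''\|_\infty\le C$. This gives the other claims.

(c) Let the three lines meet at $\xi$ and have directions $\nu_1,\nu_2,\nu_3\in\Z^3$. The point $\xi$ is rational, being the unique solution of a rational linear system. Now put $\omega=z(\xi)$, and let $\mathbb K$ be the field generated by its coordinates. Since $m=1$, we have $H(z(\xi+t\nu_j))=0$ for all real $t$. Comparing Fourier coefficients in $t$ gives
\[
\sum_{a:\ \nu_j\cdot a=b}H_a\omega^a=0\qquad\text{for all }b\in\Z\text{ and }j=1,2,3.
\]
Hence $H$ annihilates $\omega^n\psi(\nu_j\cdot n)$ for every $\psi:\Z\to\Z$. It also annihilates $\sigma(n)\psi(\nu_j\cdot n)$, where $\sigma(n)=\operatorname{Tr}_{\mathbb K/\Q}(\omega^n)$. This $\sigma$ is integer valued and periodic in every coordinate, and $\sigma(0)\ne0$. Put
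\[
u_L(n)=\sigma(n)\prod_{j=1}^3\mathbf 1\{|\nu_j\cdot n|\le L\}.
\]
The directions are independent, so the support of $u_L$ is finite. It has at least $L^3/C$ sites.

Consider the three indicators on the sites that agent $n$ measures. If one of them is identically zero there, or if two of them are constant there, then $(Hu_L)(n)=0$. Otherwise, $(\nu_1\cdot n,\nu_2\cdot n,\nu_3\cdot n)$ lies within a bounded distance of an edge of the cube $[-L,L]^3$. At most $CL$ sites have this property.

In every case, the entries of $u_L$ are bounded independently of $L$. We take $q_0$ to be such a bound, and we take $q_0=1$ if $c=\infty$.
\end{proof}

\end{document}
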